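\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\dem}{\par\noindent{\bf Proof:}\par}
\newcommand{\fin}{\hfill$\square$\par\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]

\begin{document}

\title{On the number of candidates for locating a service facility and a rapid transit line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the location of a service facility and a rapid transit line of given length for $M$ weighted demand points under the rectilinear norm. In the plane, local optimality conditions leave $O(M^3)$ candidates for an endpoint of an optimal line. We prove that, for any speed greater than the walking speed, no local condition improves this order in the worst case. There are instances with $(M/10)^3$ strict local minima whose endpoints are all different, and each of them can be made the unique optimum without changing its local data. In $\R^d$, with $d\ge2$ fixed, the tight bound is $\Theta(M^{2d-1})$.
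\end{abstract}

\section{Introduction}

Espejo and Rodríguez-Chía \cite{ER11} proposed the problem of choosing, at the same time, the site of a facility and a transit line leading to it. Their first candidate set placed one endpoint of the line at a vertex of the grid defined by the $M$ demand points. Díaz-Báñez, Korman, Pérez-Lantero and Ventura \cite{DKPV} showed with a five-point example that these $O(M^2)$ vertices do not suffice: the two endpoints may have to lie on two perpendicular grid lines. They also solved the problem by examining $O(M^3)$ cases. In \cite{ERnote}, Espejo and Rodríguez-Chía added a condition on the angle of the line, which makes the set of candidate endpoints finite. Its size is $O(M^3)$.

Both descriptions come from small movements of the line. It is natural to ask whether a more careful analysis of such movements could bring the number of candidates back to $O(M^2)$, or at least below cubic. We show that it cannot, and we find the exact order in every fixed dimension. We know of no previous superquadratic lower bound for this model. Local minima have been counted in other geometric problems, such as least median of squares regression \cite{Kri} and matching under the Hausdorff distance \cite{Ruc}.

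We refer to \cite{ER11} for the motivation of the model and take its reduced form, in which the facility is at the exit of the line, as our definition. An instance consists of demand points $A=\{a_1,\ldots,a_M\}\subset\R^d$, positive weights $\omega=(\omega_1,\ldots,\omega_M)$, a length $\ell>0$ and a speed $k\ge1$. A \emph{segment} is a pair $(e,x)$ in
$$Z=\{(e,x)\in\R^d\times\R^d:\ \|e-x\|_2=\ell\},$$
where $e$ is the entrance and $x$ is the facility. The ride takes time $t=\ell/k$, so the travel time from a point $a$ is
$$T_{e,x}(a)=\min\{\|x-a\|_1,\ \|e-a\|_1+t\}.$$
The problem is
\begin{equation}\label{prob}
\min_{(e,x)\in Z}\ f(e,x)=\sum_{i=1}^M\omega_iT_{e,x}(a_i).
\end{equation}
The papers above treat the case $d=2$. As in \cite{ERnote}, the \emph{captation region} of a segment is the set of $a_i$ with $\|x-a_i\|_1\ge\|e-a_i\|_1+t$. A point of $\R^d$ is an \emph{intersection point} if, for each $r$, its $r$-th coordinate is the $r$-th coordinate of some demand point. A \emph{strict local minimum} is a segment that is strictly better than all the other segments in some neighborhood of it.

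Counting local minima does not settle our question. A candidate set needs to contain only one optimal solution, and it might discard many local minima for other reasons, such as the weight they capture. We therefore make precise the information that a local argument may use.

\begin{definition}
The \emph{pattern} of $(e,x)$ is the list of the signs, in $\{-,0,+\}$, of
$$a_{ir}-e_r,\qquad a_{ir}-x_r,\qquad \|x-a_i\|_1-\|e-a_i\|_1-t\qquad(i=1,\ldots,M;\ r=1,\ldots,d).$$
The \emph{local data} of $(e,x)$ are its pattern together with $e$, $x$, $\ell$, $k$ and $\omega$. A \emph{local rule} accepts or rejects each segment as a function of its local data, and accepts at least one optimal segment in every instance.
\end{definition}

The local data of a segment $s$ determine the function $f-f(s)$ in a neighborhood of $s$. Indeed, each term $|a_{ir}-e_r|$ changes by plus or minus the increment of $e_r$, or by its absolute value, according to the recorded sign. The same holds for $x$, and the last sign tells which routes attain $T_{e,x}(a_i)$. Thus a local rule may use optimality conditions of any order. It may also use the captation region and the weight in each quadrant of $e$ and $x$. In particular, it can test whether the endpoints lie in opposite quadrants with respect to a median, as required in \cite{ER11,ERnote}.

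In the plane, Theorem 2.1 of \cite{ERnote} gives the following alternatives, which we read as holding for some optimal segment:
\begin{itemize}
\item[(V)] one endpoint is an intersection point;
\item[(E)] one endpoint is on a vertical grid line, the other is on a horizontal grid line, and the angle $\theta$ of the segment satisfies $\tan\theta=-w^b/w^a$ with $w^a<0<w^b$.
\end{itemize}
Here $w^a$ and $w^b$ are signed sums of weights determined by the pattern. Hence both alternatives depend only on the local data.

\section{The number of candidates}

In this section $d$ and $k$ are fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on them.

\begin{theorem}\label{main}
Let $d\ge2$ and $k>1$.
\begin{itemize}
\item[i)] There is a local rule that accepts $O(M^{2d-1})$ segments in every instance, and these include all the strict local minima.
\item[ii)] For every integer $n\ge1$ and every $0<\varepsilon\le1/4$, there is an instance with
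$$M=d(2dn+1)+2dn(2^{d-1}+d-1)+2^{d+1}$$
demand points and a family $\mathcal S$ of $(2n+1)^{2d-1}$ strict local minima with the following properties.
\begin{itemize}
\item[a)] The $2|\mathcal S|$ endpoints are all different, and none is an intersection point. The $|\mathcal S|$ captation regions are all different.
\item[b)] Each $s\in\mathcal S$ is the unique optimal segment of an instance obtained by moving every demand point by at most $\varepsilon$ times its distance to the nearest other demand point. This movement preserves the local data of every member of $\mathcal S$.
\end{itemize}
\end{itemize}
Consequently, every local rule accepts all of $\mathcal S$, and any set containing an endpoint of each accepted segment has $\Omega(M^{2d-1})$ points in that instance.
\end{theorem}

\begin{remark}
For $d=2$ we have $M=10(2n+1)$ and $|\mathcal S|=(M/10)^3$. All these segments satisfy (E) and not (V); see Proposition \ref{plane}. Thus the candidate set of \cite{ERnote}, and the number of cases examined in \cite{DKPV}, have the best order that a local rule can achieve. For $d=2$, the cubic count in part i) is essentially that of \cite{DKPV}. Our main contribution is part ii).
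\end{remark}

\begin{remark}
Part i) also holds for $k=1$. Part ii) uses $k>1$ and unequal weights, whose ratios are polynomial in $M$ and $1/\varepsilon$. We claim no lower bound for $k=1$ or for equal weights. Nor is part ii) a lower bound on running time, since an algorithm may discard a segment by comparing it with distant ones.
\end{remark}

Part i) is proved in Subsection \ref{upper}. For part ii), we first study an auxiliary function with many local minima of almost equal value (Subsection \ref{aux}). We then place demand points so that $f$ agrees with this function, up to a constant, near those minima (Subsection \ref{points}), and we conclude in Subsection \ref{end}.

The idea is easiest to see in the plane. For an almost horizontal segment, the curve on which both routes take the same time consists of two vertical half-lines joined by a diagonal piece. A row of equally spaced demand points across one of these three parts contributes a piecewise linear version of $-\varphi^2$, where $\varphi$ is the position of that part. Let $y$ measure horizontal translation and let $q$ measure rotation. The two half-lines give approximately $-(y+q)^2$ and $-(y-q)^2$, so the mixed terms cancel. We compensate the term in $y^2$ with further demand points, and the term in $q^2$ with the curvature of the constraint $\|e-x\|_2=\ell$. What remains is a two-dimensional array of small wells. A much coarser row across the diagonal piece repeats this array at many heights.

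\subsection{The upper bound}\label{upper}

We use the following consequence of the theorem of Basu, Pollack and Roy \cite{BPR}. Consider a real algebraic variety of dimension $p$ in a space of fixed dimension, defined by polynomials of bounded degree. Then any $K$ polynomials of bounded degree realize $O(K^p)$ sign vectors in $\{-,0,+\}^K$ on it.

\begin{lemma}\label{patterns}
The segments of an instance have $O(M^{2d-1})$ different patterns.
\end{lemma}
\dem
The pattern is determined by the signs of the $O(M)$ affine functions $a_{ir}-e_r$, $a_{ir}-x_r$ and $v\cdot(x-a_i)-\tilde v\cdot(e-a_i)-t$, where $v,\tilde v\in\{-1,1\}^d$. The set $Z$ is a quadric of dimension $2d-1$.
\fin

\noindent{\bf Proof of Theorem \ref{main} i):}\par
Let $\Phi=(f,e_1,\ldots,e_d,x_1,\ldots,x_d)$. Accept $s$ if it minimizes $\Phi$ lexicographically in some neighborhood of $s$ in $Z$. This decision depends only on the local data, and every strict local minimum is accepted. Since $f$ is continuous and tends to infinity at infinity in $Z$, the optimal set is nonempty and compact. Its lexicographically least element is accepted, so we have a local rule.

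By Lemma \ref{patterns}, it suffices to prove that at most two segments with a given pattern are accepted. The pairs $(e,x)\in\R^{2d}$ with that pattern are described by affine equations and strict affine inequalities. They form a relatively open subset of an affine subspace $L$, and on this subset $\Phi$ agrees with an affine map. We distinguish two cases.
\begin{itemize}
\item[-] The map $(e,x)\mapsto e-x$ is not injective on $L$. Then each point of $L\cap Z$ lies on a line contained in $L\cap Z$. The affine map is nonconstant on this line, so it decreases lexicographically in one direction. No segment with this pattern is accepted.
\item[-] The map is injective on $L$. Then $L\cap Z$ is an affine image of the intersection of a sphere with an affine subspace. It has at most two points, or it is an ellipsoid of positive dimension. In the latter case, take the first component of the affine map that is nonconstant on the ellipsoid. An accepted segment is a local minimizer of this component on the ellipsoid, and there is only one such point.\fin
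\end{itemize}

\subsection{An auxiliary function}\label{aux}

For $a\in\R^d$ write $a'=(a_2,\ldots,a_d)$. The index $r$ ranges over $2,\ldots,d$ from now on. Let
$$N=dn,\qquad J=\{-N,\ldots,N\},\qquad \Sigma=\{-1,1\}^{d-1},\qquad m=2^{d-1}.$$
The components of $\sigma\in\Sigma$ are indexed by $2,\ldots,d$. Let $\sigma^r\in\Sigma$ have $+1$ in position $r$ and $-1$ elsewhere. Set
$$D=\lceil cN^2/\varepsilon\rceil,\qquad U=(D^2,D^3,\ldots,D^d),\qquad R=2D^d,\qquad \ell=D^{2d+1},$$
where $c$ is a sufficiently large constant depending only on $d$ and $k$. The constants in $O(\cdot)$ do not depend on $c$. Hence any quantity that is $O(N^2/D)$ is as small a multiple of $\varepsilon$ as we wish.

We use the following affine coordinates on $\R^{2d}$:
$$y=2(e_1-\ell),\qquad z_r=2x_r/D,\qquad \delta=\ell-(e_1-x_1),\qquad q=e'-x'-U.$$
The constraint involves only $\delta$ and $q$. It reads $(\ell-\delta)^2+\|U+q\|_2^2=\ell^2$, that is,
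\begin{equation}\label{Lambda}
\delta^2+\|q\|_2^2=\Lambda,\qquad\mbox{where}\quad \Lambda:=2\ell\delta-2U\cdot q-\|U\|_2^2 .
\end{equation}
Observe that $\Lambda$ is an affine function of $(e,x)$.

Let $F$ be the disjoint union of $\Sigma$ and $\{2,\ldots,d\}$. To each $\nu\in F$ we attach an affine function $\varphi_\nu$ and a coefficient $\gamma_\nu$:
$$\varphi_\sigma=y+\delta+\sigma\cdot q,\quad\gamma_\sigma=1/m;\qquad\qquad \varphi_r=z_r+\varphi_{\sigma^r}/D,\quad\gamma_r=1.$$
A \emph{label} is a vector $\lambda=(\lambda_\nu)\in J^F$. We consider two kinds of \emph{thresholds} $\kappa=(\kappa_{\nu,j})$, indexed by $\nu\in F$ and $-N\le j<N$:
$$\kappa^0_{\nu,j}=j+\tfrac12,\qquad\qquad
\kappa^\lambda_{\nu,j}=\begin{cases}j+\frac12-\varepsilon&\mbox{if } j<\lambda_\nu,\\[2pt] j+\frac12+\varepsilon&\mbox{if } j\ge\lambda_\nu.\end{cases}$$
Finally, let $P(\xi)=\sum_{j\in J}|\xi-j|-N(N+1)$ and define, on $\R^{2d}$,
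\begin{align*}
g^\kappa&=\Lambda+P(y)+\sum_rP(z_r)-\sum_{\nu\in F}\gamma_\nu\sum_{j=-N}^{N-1}|\varphi_\nu-\kappa_{\nu,j}|,\\
g_\lambda&=\Lambda+P(y)+\sum_rP(z_r)+\sum_{\nu\in F}\gamma_\nu(\lambda_\nu^2-2\lambda_\nu\varphi_\nu).
\end{align*}
As is usual in location-allocation problems \cite{Coo}, we write the objective as a minimum of convex functions, one for each allocation. The labels will play the role of allocations.

\begin{proposition}\label{elem}
The following statements hold.
\begin{itemize}
\item[i)] If $|\alpha|<N+\frac12$, then $\min_\xi\,(P(\xi)-2\alpha\xi)=\dist(\alpha,J)^2-\alpha^2$. If $j\in J$ and $|\alpha-j|<\frac12$, the only minimizer is $\xi=j$.
\item[ii)] Up to additive constants,
$$g^{\kappa^0}=\min_{\mu\in J^F}g_\mu\qquad\mbox{and}\qquad
g^{\kappa^\lambda}=\min_{\mu\in J^F}\Big(g_\mu+2\varepsilon\sum_{\nu\in F}\gamma_\nu|\mu_\nu-\lambda_\nu|\Big).$$
At any point where $|\varphi_\nu-\mu_\nu|<\frac14$ for all $\nu$, both minima are attained by $\mu$.
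\end{itemize}
\end{proposition}
\dem
i) The function $P$ is convex and piecewise linear, and its set of breakpoints is $J$. At $j\in J$ it has value $j^2$ and one-sided slopes $2j\pm1$. Hence the minimum is attained in $J$, where the function equals $(j-\alpha)^2-\alpha^2$. The slopes give the uniqueness.

ii) Fix $\nu$, and drop it from the notation. The thresholds increase with $j$. For $\mu\in J$ put $C(\mu)=\sum_{j<\mu}\kappa_j-\sum_{j\ge\mu}\kappa_j$. Then
$$-\sum_j|\varphi-\kappa_j|\le-\sum_{j<\mu}(\varphi-\kappa_j)-\sum_{j\ge\mu}(\kappa_j-\varphi)=C(\mu)-2\mu\varphi .$$
Equality holds if $\kappa_{\mu-1}\le\varphi\le\kappa_\mu$, where $\kappa_{-N-1}=-\infty$ and $\kappa_N=+\infty$. This is the case for some $\mu$, and it is the case whenever $|\varphi-\mu|<\frac14$. Since $C(\mu+1)-C(\mu)=2\kappa_\mu$, up to a constant $C(\mu)$ equals $\mu^2$ for $\kappa^0$, and $\mu^2+2\varepsilon|\mu-\lambda|$ for $\kappa^\lambda$. Multiplying by $\gamma_\nu$ and adding over $\nu$ gives the result.
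\fin

We call a label \emph{regular} if $|\lambda_r|\le n$ for all $r$, and there is an $h\in\{-n,\ldots,n\}^d$ with
$$\lambda_\sigma=h_1+\sigma\cdot h'\qquad\mbox{for all }\sigma\in\Sigma .$$
Every such $h$ gives values in $J$, and $h$ is determined by $\lambda$. There are therefore $(2n+1)^{2d-1}$ regular labels.

\begin{lemma}\label{wells}
There is an $\eta<\varepsilon/m$ with the following properties.
\begin{itemize}
\item[i)] For every label $\lambda$, we have $g_\lambda\ge-\eta$ on $Z$.
\item[ii)] For a regular label $\lambda$, the function $g_\lambda$ has a unique minimizer $s_\lambda$ on $Z$, and $g_\lambda(s_\lambda)\le\eta$. At $s_\lambda$ we have $|\varphi_\nu-\lambda_\nu|<\frac14$ for all $\nu\in F$, $0<\delta<\frac12$, and
\begin{equation}\label{coords}
x_1=\frac{h_1}2+\delta,\quad x_r=\frac{D\lambda_r}2,\quad e_1=\ell+\frac{h_1}2,\quad e_r=\frac{D\lambda_r}2+D^r+h_r+O(N/D).
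\end{equation}
\end{itemize}
\end{lemma}
\dem
For an arbitrary label, put
$$\bar\lambda=\frac1m\sum_\sigma\lambda_\sigma,\qquad \hat\lambda=\frac1m\sum_\sigma\lambda_\sigma\sigma,\qquad
\alpha=\bar\lambda+\frac1D\sum_r\lambda_r,\qquad \beta=\hat\lambda+\frac1D\sum_r\lambda_r\sigma^r .$$
Then $\sum_\nu\gamma_\nu\lambda_\nu\varphi_\nu=\alpha(y+\delta)+\beta\cdot q+\sum_r\lambda_rz_r$. Let $V=(\ell-\alpha,\,U+\beta)\in\R^d$, so that $\|e-x-V\|_2^2=(\delta-\alpha)^2+\|q-\beta\|_2^2$. By (\ref{Lambda}), on $Z$ we have
\begin{align*}
g_\lambda={}&\frac1m\sum_\sigma\lambda_\sigma^2-\alpha^2-\|\beta\|_2^2+\big[P(y)-2\alpha y\big]\\
&+\sum_r\big[P(z_r)-2\lambda_rz_r+\lambda_r^2\big]+\|e-x-V\|_2^2 .
\end{align*}
The variables $y$, $z_r$ and $e-x$ can be chosen independently on $Z$, so we minimize each term separately.
\begin{enumerate}
\item[(1)] Since $|\alpha|\le N+dN/D<N+\frac12$, the first bracket has minimum $\dist(\alpha,J)^2-\alpha^2$.
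\item[(2)] The bracket containing $z_r$ has minimum $0$, attained only at $z_r=\lambda_r$.
\item[(3)] The last term is minimized only at $e-x=\ell V/\|V\|_2$. Its minimum is $(\|V\|_2-\ell)^2=(\rho-\alpha)^2$, where $\rho:=\|V\|_2-(\ell-\alpha)$ satisfies
$$0<\rho\le\frac{\|U+\beta\|_2^2}{2(\ell-\alpha)}=O(1/D).$$
\end{enumerate}
Now $\bar\lambda$ and $\hat\lambda$ are $O(N)$, while $\alpha-\bar\lambda$ and $\beta-\hat\lambda$ are $O(N/D)$. Hence
\begin{equation}\label{value}
\min_Zg_\lambda=\Big(\frac1m\sum_\sigma\lambda_\sigma^2-\bar\lambda^2-\|\hat\lambda\|_2^2\Big)+\dist(\alpha,J)^2+O(N^2/D).
\end{equation}
The functions $1,\sigma_2,\ldots,\sigma_d$ are orthonormal for the uniform distribution on $\Sigma$. By Bessel's inequality, the expression in parentheses is nonnegative. This proves i), with $\eta=O(N^2/D)<\varepsilon/m$.

If $\lambda$ is regular, then $\bar\lambda=h_1$, $\hat\lambda=h'$, and the expression in parentheses vanishes. Also $|\alpha-h_1|=O(N/D)$, so (\ref{value}) is $O(N^2/D)$ and we may assume that it is at most $\eta$. By Proposition \ref{elem} i), the minimizer is unique and has $y=h_1$. By (3), it satisfies
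$$\delta=\frac{\ell\rho}{\|V\|_2}=O(1/D),\qquad \delta>0,\qquad q=\frac{\ell}{\|V\|_2}(U+\beta)-U=h'+O(N/D),$$
where we used $\ell/\|V\|_2=1+O(N/\ell)$. These formulas give (\ref{coords}) and $\varphi_\nu=\lambda_\nu+O(N/D)$ for all $\nu$.
\fin

\begin{lemma}\label{distinct}
The endpoints of the segments $s_\lambda$, with $\lambda$ regular, are all different.
\end{lemma}
\dem
By (\ref{coords}), an entrance and an exit have different first coordinates. The entrance determines $h_1$. Since $|h_r|\le n<D/8$, it also determines every $\lambda_r$ and $h_r$.

The exit determines every $\lambda_r$. As $0<\delta<\frac12$, it also determines $h_1$ and $\delta$. It therefore determines $\alpha$, and then $\|U+\beta\|_2$, because $\ell-\delta=\ell(\ell-\alpha)/\|V\|_2$. Suppose that two different vectors $h$ and $\tilde h$ give the same exit, and let $r$ be the largest index at which they differ. Then $\beta-\tilde\beta=h'-\tilde h'$, and
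$$0=\|U+\beta\|_2^2-\|U+\tilde\beta\|_2^2=(h'-\tilde h')\cdot(2U+\beta+\tilde\beta)=2(h_r-\tilde h_r)D^r+O(ND^{r-1}+N^2).$$
The last expression is nonzero, a contradiction.
\fin

\subsection{The demand points}\label{points}

Let $o=(\ell,0,\ldots,0)$. Since $k>1$ and $R/\ell\le2/D$, we may assume that
\begin{equation}\label{far}
t>16dR\qquad\mbox{and}\qquad\ell-t>16dR.
\end{equation}
Let $\kappa$ be $\kappa^0$ or one of the $\kappa^\lambda$. The instance $A(\kappa)$ contains the following four types of points.
\begin{enumerate}
\item[(1)] For $j\in J$, the point $(\ell+j/2,R,\ldots,R)$, with weight $2$.
\item[(2)] For each $r$ and $j\in J$, the point with $r$-th coordinate $Dj/2$ and all other coordinates $R$, with weight $2/D$.
\item[(3)] For $\sigma\in\Sigma$ and $-N\le j<N$, the point $a$ with weight $2/m$ given by
$$a_1=\tfrac12(\ell+t+\sigma\cdot U+\kappa_{\sigma,j}),\qquad a'=-R\sigma .$$
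\item[(4)] For each $r$ and $-N\le j<N$, the point $a$ with weight $2/D$ given by
$$a_1=\tfrac12(\ell+t+\sigma^r\cdot U-D^r+D\kappa_{r,j}),\qquad a_r=D^r/2,$$
and all other coordinates equal to $R$.
\end{enumerate}
Their total weight $\omega^0$ is $O(N)$, so $\omega^0\le dR$. We call the points of types (3) and (4) \emph{switches}. By (\ref{coords}) and (\ref{far}), every $s_\lambda$ with $\lambda$ regular satisfies
\begin{equation}\label{box}
\|x\|_\infty<R,\quad\|e-o\|_\infty<R,\quad x_r<D^r/2<e_r,\quad x_1<a_1<e_1\ \mbox{ for every switch }a.
\end{equation}

The instance will be completed with heavy points. To choose their weights, we first bound the contribution of each type from below, on all of $\R^{2d}$. Each of the bounds below is an equality whenever (\ref{box}) holds.

For a point of type (1),
\begin{equation}\label{b1}
2(\|e-a\|_1+t)\ge|y-j|+2\Big(t+\sum_r(R-e_r)\Big).
\end{equation}
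For a point of type (2), with $u$ ranging over $1,\ldots,d$,
\begin{equation}\label{b2}
\frac2D\|x-a\|_1\ge|z_r-j|+\frac2D\sum_{u\ne r}(R-x_u).
\end{equation}
For a switch we have $\|x-a\|_1\ge G_x$ and $\|e-a\|_1+t\ge G_e$, where for type (3)
$$G_x=a_1-x_1+(d-1)R+\sigma\cdot x',\qquad G_e=e_1-a_1+(d-1)R+\sigma\cdot e'+t,$$
and for type (4)
\begin{align*}
G_x&=(a_1-x_1)+(a_r-x_r)+\sum_{u\ne1,r}(R-x_u),\\
G_e&=(e_1-a_1)+(e_r-a_r)+\sum_{u\ne1,r}(R-e_u)+t .
\end{align*}
Using $e_1+x_1=\ell+y+\delta$ and $e'-x'=U+q$, we obtain
\begin{equation}\label{diff}
G_e-G_x=\varphi_\sigma-\kappa_{\sigma,j}\ \mbox{ for type (3)},\qquad G_e-G_x=D(\varphi_r-\kappa_{r,j})\ \mbox{ for type (4)}.
\end{equation}
Since $\min\{G_x,G_e\}=\frac12(G_x+G_e)-\frac12|G_e-G_x|$, the switch with indices $(\nu,j)$ and weight $\omega_a$ satisfies
\begin{equation}\label{b3}
\omega_aT_{e,x}(a)\ge-\gamma_\nu|\varphi_\nu-\kappa_{\nu,j}|+\frac{\omega_a}2(G_x+G_e).
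\end{equation}

Let $H$ be the sum, over all the points of types (1)--(4), of the second terms on the right-hand sides of (\ref{b1}), (\ref{b2}) and (\ref{b3}). It is affine, it does not depend on $\kappa$, and its coefficients of $e_u$ and $x_u$ are at most $\omega^0$ in absolute value. We can therefore write
$$\Lambda-H=p\cdot x+\tilde p\cdot e+\const,\qquad\mbox{with}\quad\|p\|_1,\|\tilde p\|_1\le2\ell+O(D^d)\le5\ell/2 .$$
The remaining demand points are the following.
\begin{enumerate}
\item[(5)] For $v\in\{-1,1\}^d$, the point $Rv$, with weight $2^{-d}(6\ell-p\cdot v)$.
\item[(6)] For $v\in\{-1,1\}^d$, the point $o+Rv$, with weight $2^{-d}(3\ell-\tilde p\cdot v)$.
\end{enumerate}
These weights are positive and do not depend on $\kappa$. They add up to $6\ell$ for type (5) and to $3\ell$ for type (6). The total number of points is $d(2N+1)+2N(m+d-1)+2^{d+1}$, as in Theorem \ref{main}, and the ratio of any two weights is $O(D^{2d+2})$.

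Let $B=\{(e,x)\in\R^{2d}:\ \|x\|_1\le7dR,\ \|e-o\|_1\le7dR\}$.

\begin{lemma}\label{confine}
Every optimal segment of $A(\kappa)$ belongs to $B$.
\end{lemma}
\dem
Let $(e,x)$ be optimal, and write $T=T_{e,x}$. The function $T$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_1$, so the points of types (5) and (6) give
$$f(e,x)\ge6\ell\,(T(0)-dR)+3\ell\,(T(o)-dR).$$
The other demand points have norm at most $3\ell$. Hence the segment $(o,0)$ satisfies
$$f(o,0)\le6\ell dR+3\ell(dR+t)+3\ell\omega^0 .$$
Comparing the two bounds, we get
$$2T(0)+T(o)\le t+6dR+\omega^0\le t+7dR.$$
By (\ref{far}), this forces $T(0)<t$, so $T(0)=\|x\|_1$. If $T(o)=\|x-o\|_1$, the left-hand side would be at least $\ell$, contrary to (\ref{far}). Thus $T(o)=\|e-o\|_1+t$, and $2\|x\|_1+\|e-o\|_1\le7dR$.
\fin

\begin{lemma}\label{real}
There is a constant $C_\kappa$ such that the objective function of $A(\kappa)$ satisfies $f\ge g^\kappa+C_\kappa$ on $B$, with equality on the open subset of $B$ defined by (\ref{box}).
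\end{lemma}
\dem
Let $(e,x)\in B$. A point $a$ of type (2) or (5) has $\|a\|_1\le dR$. Hence $\|x-a\|_1\le8dR<t$, and the direct route is strictly better. A point of type (1) or (6) has $\|a-o\|_1\le dR$. Hence
$$\|e-a\|_1+t\le8dR+t<\ell-8dR\le\|x-a\|_1,$$
and the line is strictly better. Adding (\ref{b1}), (\ref{b2}) and (\ref{b3}), we see that types (1)--(4) contribute at least $g^\kappa-\Lambda+H+\const$. Type (5) contributes at least
$$\sum_v2^{-d}(6\ell-p\cdot v)(dR-v\cdot x)=6\ell dR+p\cdot x.$$
In the same way, type (6) contributes at least $3\ell(dR+t)+\tilde p\cdot(e-o)$. These two bounds add up to $\Lambda-H+\const$. All the inequalities are equalities under (\ref{box}).
\fin

\subsection{The lower bound}\label{end}

\noindent{\bf Proof of Theorem \ref{main} ii):}\par
Take the instance $A(\kappa^0)$ and the family $\mathcal S=\{s_\lambda:\lambda\mbox{ regular}\}$. In a neighborhood of $s_\lambda$, conditions (\ref{box}) hold and $|\varphi_\nu-\lambda_\nu|<\frac14$ for all $\nu$. By Lemma \ref{real} and Proposition \ref{elem} ii),
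\begin{equation}\label{germ}
f=g_\lambda+\const\qquad\mbox{in a neighborhood of $s_\lambda$ in }\R^{2d}.
\end{equation}
By Lemma \ref{wells} ii), $s_\lambda$ is a strict local minimum.

\medskip
\emph{Property a).} The endpoints are different by Lemma \ref{distinct}. The first coordinate of every demand point has absolute value at least $R$, while $|x_1|<R$. The second coordinate of every demand point is $R$ or at most $D^2/2$, while $D^2/2<e_2<R$. So neither endpoint is an intersection point. By (\ref{diff}), the switch $(\nu,j)$ is in the captation region of $s_\lambda$ if and only if $j\ge\lambda_\nu$. Hence the captation region determines $\lambda$.

\medskip
\emph{Property b).} Fix a regular label $\lambda$, and pass from $A(\kappa^0)$ to $A(\kappa^\lambda)$. The weights, $\ell$ and $k$ are unchanged. Only the switches move, and only in their first coordinate. Those of type (3) move by $\varepsilon/2$, and those of type (4) by $\varepsilon D/2$.

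In $A(\kappa^0)$, consecutive switches with the same index $\nu$ are at distance $1/2$ for type (3), and $D/2$ for type (4). Any other demand point differs from them by at least $D^d$ in some coordinate. This gives the required bound on the movement.

Next, let $s_\mu\in\mathcal S$. Conditions (\ref{box}) hold in both instances, so the signs of all coordinate differences are the same in both. The points that are not switches have not moved. For the switch $(\nu,j)$, the better route is given by the sign of $\varphi_\nu-\kappa_{\nu,j}$. Since $|\varphi_\nu-\mu_\nu|<\frac14$ and $|\kappa_{\nu,j}-j-\frac12|\le\frac14$, in both instances this sign is positive for $j<\mu_\nu$ and negative for $j\ge\mu_\nu$. Thus the local data of $s_\mu$ are preserved.

It remains to show that $s_\lambda$ is the unique optimal segment of $A(\kappa^\lambda)$. Let $s$ be optimal. By Lemma \ref{confine}, $s\in B$. By Lemma \ref{real} and Proposition \ref{elem} ii), there is a constant $C$ such that
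$$\min_{\mu\in J^F}\Big(g_\mu(s)+2\varepsilon\sum_\nu\gamma_\nu|\mu_\nu-\lambda_\nu|\Big)\le f(s)-C\le f(s_\lambda)-C=g_\lambda(s_\lambda)\le\eta .$$
For $\mu\ne\lambda$, Lemma \ref{wells} i) shows that the expression being minimized is at least $-\eta+2\varepsilon/m>\eta$. The minimum is therefore attained at $\mu=\lambda$, and $g_\lambda(s)\le g_\lambda(s_\lambda)$. By Lemma \ref{wells} ii), $s=s_\lambda$.

\medskip
Finally, a local rule must accept $s_\lambda$ in $A(\kappa^\lambda)$, where it is the only optimal segment. The local data of $s_\lambda$ are the same in $A(\kappa^0)$, so the rule accepts it there too. Hence it accepts all of $\mathcal S$ in $A(\kappa^0)$. By a), a set containing an endpoint of each of these segments has at least $(2n+1)^{2d-1}=\Omega(M^{2d-1})$ points.
\fin

We end by checking that, in the plane, these segments are exactly of the kind added in \cite{ERnote}.

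\begin{proposition}\label{plane}
Let $d=2$ and $k>1$. In every instance, $O(M^3)$ segments satisfy (E). In the instance of Theorem \ref{main} ii), all the $(M/10)^3$ segments of $\mathcal S$ satisfy (E), and none satisfies (V).
\end{proposition}
\dem
A pattern determines the grid lines through the endpoints and the numbers $w^a$ and $w^b$. So $O(1)$ segments with that pattern satisfy (E), and Lemma \ref{patterns} gives the first claim.

At $s_\lambda$, by (\ref{coords}), the entrance lies on the vertical line through a point of type (1), and the exit lies on the horizontal line through a point of type (2). The coordinates $x_1$ and $e_2$ are off the grid, so (V) fails, and we are in the case of Section 2.2 of \cite{ERnote}. No demand point is indifferent between the two routes. By Lemma 2.1 of that paper, $w^a=-\partial f/\partial x_1$ and $w^b=-\partial f/\partial e_2$. Computing these derivatives from (\ref{germ}), with $\alpha$ and $\beta$ as in the proof of Lemma \ref{wells}, we get
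$$w^a=-2(\ell-\alpha)<0,\qquad w^b=2(D^2+\beta)>0 .$$
Since $e-x$ is a positive multiple of $V=(\ell-\alpha,\,D^2+\beta)$, we have $\tan\theta=-w^b/w^a$.
\fin

\begin{thebibliography}{9}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. On the number of cells defined by a family of polynomials on a variety. \emph{Mathematika} 43 (1996), 120--126.

\bibitem{Coo} L. Cooper. Heuristic methods for location-allocation problems. \emph{SIAM Review} 6 (1964), 37--53.

\bibitem{DKPV} J.M. Díaz-Báñez, M. Korman, P. Pérez-Lantero and I. Ventura. The 1-median and 1-highway problem. \emph{European Journal of Operational Research} 225 (2013), 552--557. Preprint: Locating a service facility and a rapid transit line, arXiv:1104.0753.

\bibitem{ER11} I. Espejo and A.M. Rodríguez-Chía. Simultaneous location of a service facility and a rapid transit line. \emph{Computers \& Operations Research} 38 (2011), 525--538.

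\bibitem{ERnote} I. Espejo and A.M. Rodríguez-Chía. On the simultaneous location of a service facility and a rapid transit line. arXiv:1110.2605 (2011).

\bibitem{Kri} N. Krivulin. An analysis of the least median of squares regression problem. arXiv:1210.4963.

\bibitem{Ruc} W.J. Rucklidge. Lower bounds for the complexity of the graph of the Hausdorff distance as a function of transformation. \emph{Discrete \& Computational Geometry} 16 (1996), 135--153.

\end{thebibliography}

\end{document}
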